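# Density deconvolution under growing noise: a sum-of-squares criterion for every error law

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the heteroscedastic convolution model $Y_v=X_v+\sigma_v\xi_v$. The density $f$ of $X_v$ is bounded and compactly supported, and the law $G$ of $\xi_v$ is known but arbitrary. The known scales $\sigma_v$ tend to infinity with a regularly varying counting function of positive index. We determine exactly when $f$ can be estimated consistently. For $\sigma_v=v^{1/\beta}$, this is impossible if and only if $G$ has a density of the form $\sum_m u_m^2$, where the $u_m$ have square-summable Sobolev norms of order $\beta/2$. In that case the data reveal finitely many moments of $f$ and nothing else. In every other case a linear wavelet estimator is consistent. The main step is a Littlewood–Paley characterization of such sums of squares.

**Keywords** Density deconvolution · Heteroscedasticity · Consistency · Kakutani dichotomy · Sums of squares · Wavelet bases.

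**2000 Mathematics Subject Classification** 62G07, 62G20, 60G30, 42B25.

## 1 Motivations

We observe $Y_1,\ldots,Y_n$, where
$$Y_v=X_v+\sigma_v\xi_v,\qquad v\ge1. \tag{1}$$
The $X_v$ are *i.i.d.* with an unknown density $f$. The $\xi_v$ are *i.i.d.* with a known law $G$ and are independent of the $X_v$. The scales $\sigma_v>0$ are known. When they tend to infinity, each observation is noisier than the earlier ones, and the whole infinite sample may fail to determine $f$.

For constant scales, we refer to Fan (1991), Pensky and Vidakovic (1999) and Fan and Koo (2002). Delaigle and Meister (2008) obtain optimal rates in the heteroscedastic case when the errors are tight. For unbounded scales and symmetric stable errors of index at least one, they give a consistency criterion over Sobolev balls with no support constraint. Chesneau (2011) takes $f$ compactly supported and errors which are ordinary smooth of order $\delta$. He measures the accuracy of a wavelet estimator by $w_n=\sum_{v\le n}(1+\sigma_v^2)^{-\delta}$, and illustrates the damage done by large scales with $\sigma_v^2=v$.

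That example suggests the following question. *For a given growth of the scales, which error laws allow a compactly supported density to be recovered, and what can still be learned under the others?*

We answer it for every law $G$, provided that the scales grow regularly. The answer is not a function of $|\mathcal F(G)|$, on which the above criteria are based. What matters is whether $G$ is a sum of squares of sufficiently smooth functions. If it is not, $f$ can be recovered. If it is, exactly the first $K$ moments can be recovered, for some finite $K$.

The closest probabilistic results concern translates of product measures. By Shepp (1965), all $\ell^2$ translates of an *i.i.d.* sequence have equivalent laws exactly when its density is positive a.e. with finite Fisher information; see also Chatterji and Mandrekar (1977). Symmetric random translates are treated by Kitada and Sato (1989), Sato and Watari (1993) and Okazaki and Sato (1994). The sufficient conditions in this line of work use integrals such as $\int (g'')^2/g$, whose higher-order versions are studied by Bobkov (2024). In analysis, Fefferman and Phong (1978) and Bony (2005) write a nonnegative function as a sum of squares with half as many derivatives. Those results give sufficient conditions. We need a necessary and sufficient one at every order, and we have found neither it nor its statistical counterpart in the literature.

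Section 2 states the assumptions and Section 3 fixes the wavelet notation. The estimator is built in Section 4. Section 5 contains the results and Section 6 their proofs.

## 2 Assumptions

Fix $\Omega>0$ and $C_*>1/(2\Omega)$. We suppose that $f$ belongs to
$$\mathcal P=\{\text{densities supported in }[-\Omega,\Omega]\text{ and bounded by }C_*\}. \tag{2}$$
No condition is put on $G$. We write $G_v$ for the law of $\sigma_v\xi_v$, $\mathbb P_f$ for the law of $(Y_v)_{v\ge1}$, and $\mathcal F(h)(t)=\int h(x)e^{-itx}dx$.

We suppose that $\sigma_v\to\infty$ and that $N(t)=1+\mathrm{Card}\{v:\sigma_v\le t\}$ satisfies, for some $\beta>0$,
$$\lim_{t\to\infty}N(\lambda t)/N(t)=\lambda^\beta,\qquad \lambda>0. \tag{3}$$
Potter's bounds (Bingham et al. 1987, Theorem 1.5.6) then give, for any $\varepsilon>0$,
$$C^{-1}\lambda^{\beta-\varepsilon}\le N(\lambda t)/N(t)\le C\lambda^{\beta+\varepsilon},\qquad \lambda\ge1,\ t\ge1/2. \tag{4}$$
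Grouping the scales dyadically, we deduce that, for any $a>\beta$,
$$\sum_{v\ge1}\min(1,t/\sigma_v)^a\le CN(t),\qquad t\ge0. \tag{5}$$
Note also that, for $a>0$, $\sum_v\sigma_v^{-a}<\infty$ if and only if $\int_1^\infty N(t)t^{-a-1}dt<\infty$.

Let $\mathcal S$ be the set of laws having a density $g$ such that
$$g=\sum_{m\ge0}u_m^2\ \text{ a.e.},\qquad \sum_{m\ge0}\int N(|t|)\,|\mathcal F(u_m)(t)|^2dt<\infty, \tag{6}$$
for some real functions $u_m\in \mathbb L^2(\mathbb R)$. These functions may change sign.

*Example:* (3) holds when $\sigma_v\sim cv^{1/\beta}(\ln v)^b$, with $c>0$ and $b\in\mathbb R$. For $b=0$, the second condition in (6) reads $\sum_m\|u_m\|^2_{W^{\beta/2}}<\infty$, where $W^s$ is the $\mathbb L^2$ Sobolev space of order $s$.

## 3 Wavelets and Besov balls

Let $\mathbb L^2=\mathbb L^2([-\Omega,\Omega])$, its elements being extended by zero. We use a boundary-corrected Daubechies basis of $\mathbb L^2$ (Cohen et al. 1993), with scaling functions $\phi_{j,k}$ and wavelets $\psi_{j,k}$, $j\ge\tau$, $k\in\Lambda_j$. These functions are bounded, and the constants lie in the span of the $\phi_{\tau,k}$. Let $P_j$ be the orthogonal projection onto the span of $(\phi_{j,k})_{k\in\Lambda_j}$.

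For $p,r\ge1$ and $s>0$, the Besov ball $B^s_{p,r}(R)$ consists of the $h\in\mathbb L^2$ such that
$$\big\|(\langle h,\phi_{\tau,k}\rangle)_k\big\|_{\ell^p}+\Big\|\Big(2^{j(s+1/2-1/p)}\big\|(\langle h,\psi_{j,k}\rangle)_k\big\|_{\ell^p}\Big)_{j\ge\tau}\Big\|_{\ell^r}\le R .$$
We always take $s>\max(0,1/p-1/2)$, so that $\|h-P_jh\|_2\to0$ uniformly on the ball.

## 4 Linear wavelet estimator

Set $m_v=\mathbb 1_{[-\Omega,\Omega]}\star G_v$ and define a nonnegative operator $T_n$ on $\mathbb L^2$ by
$$\langle T_nh,k\rangle=\sum_{v=1}^n\int\frac{(h\star G_v)(k\star G_v)}{m_v},$$
with $0/0=0$. It is bounded because $(h\star G_v)^2\le m_v\,(h^2\star G_v)$. For $\gamma\in\mathbb L^2$, let $\gamma_n=(\mathrm{Id}+T_n)^{-1}\gamma$. We estimate $\int\gamma f$ by
$$\widehat\alpha_n(\gamma)=\sum_{v=1}^n\frac{(\gamma_n\star G_v)(Y_v)}{m_v(Y_v)},\qquad\text{and set}\quad r_n(\gamma)=\langle\gamma_n,\gamma\rangle. \tag{7}$$
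This is a ridge estimator of the kind used in optimal recovery (Donoho 1994). Our estimator of $f$ is
$$\widehat f=\sum_{k\in\Lambda_{j_n}}\widehat\alpha_n(\phi_{j_n,k})\,\phi_{j_n,k}, \tag{8}$$
where $j_n$ is the largest $j\in\{\tau,\ldots,\tau+n\}$ such that $\sum_{k\in\Lambda_j}r_n(\phi_{j,k})\le2^{-j}$, and $j_n=\tau$ if there is none.

The division by $m_v(Y_v)$ gives more weight to observations which fall where the error law has little mass.

## 5 Results

A functional of $f$ with values in a metric space is *consistently estimable* if some sequence of estimators converges to it in $\mathbb P_f$-probability for every $f\in\mathcal P$.

**Theorem 1** *Consider* (1) *under* (2) *and* (3)*, and suppose that $G\notin\mathcal S$. Then the estimator* (8) *satisfies*
$$\lim_{n\to\infty}\mathbb E\int_{-\Omega}^{\Omega}(\widehat f-f)^2=0$$
*for every $f\in\mathcal P$, and uniformly on each $\mathcal P\cap B^s_{p,r}(R)$.*

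The next result shows that (8) is consistent whenever any estimator is. Let $H^2(p_1,p_2)=\int(\sqrt{p_1}-\sqrt{p_2})^2$, and let $K_0$ be the largest integer $k\ge0$ such that $\sum_v\sigma_v^{-2k}=\infty$.

**Theorem 2** *Consider* (1) *under* (2) *and* (3)*, and suppose that $G\in\mathcal S$. There is an integer $K$, depending only on $G$ and $(\sigma_v)$, such that $K_0\le K\le2\lfloor\beta/2\rfloor$ and the following hold.*

*(a) For $f,\widetilde f\in\mathcal P$, we have $\sum_vH^2(f\star G_v,\widetilde f\star G_v)<\infty$ if and only if the moments of $f$ and $\widetilde f$ agree up to order $K$.*

*(b) The moments of order at most $K$ are consistently estimated by* (7)*. Every consistently estimable functional is a function of them.*

*(c) The density $f$ is not consistently estimable. For $R$ large enough,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde f_n}\ \sup_{f\in\mathcal P\cap B^s_{p,r}(R)}\mathbb E\int_{-\Omega}^{\Omega}(\widetilde f_n-f)^2>0,$$
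*where $\widetilde f_n$ ranges over all estimators based on $Y_1,\ldots,Y_n$.*

In particular, for $\beta<2$, either the whole density is consistently estimable or no nonconstant functional is.

Both theorems rest on an explicit test for membership of $\mathcal S$. Write $h_{[y]}(x)=h(x/y)/y$. Fix an integer $d>\beta+2$, let $\rho$ be the density proportional to $(1+|x|)^{-d-2}$, and set
$$M(x,y)=(\rho_{[y]}\star G)(x),\qquad M_j=M(\cdot,2^{-j}).$$
Fix an even $\omega\in\mathcal C^\infty$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define $\Phi$ and $\Psi$ by $\mathcal F(\Phi)=\omega$ and $\mathcal F(\Psi)(t)=\omega(t)-\omega(2t)$. The Littlewood–Paley blocks of $G$ are $\Delta_0=\Phi\star G$ and $\Delta_j=\Psi_{[2^{-j}]}\star G$, $j\ge1$.

**Theorem 3** *Under* (3)*, a probability law $G$ belongs to $\mathcal S$ if and only if*
$$\sum_{j\ge0}N(2^j)\int\frac{\Delta_j(x)^2}{M_j(x)}\,dx<\infty. \tag{9}$$

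With $\sigma_v=v^{1/(2s)}$, this characterizes, for every $s>0$, the densities which are sums of squares of functions with square-summable $W^s$ norms. The proof uses pseudoanalytic extensions (Dyn'kin 1993), the division of $|F|^2$ by an outer function $F$ as in Dyakonov (1997), and a stopping argument of John–Nirenberg type.

**Corollary 1** *Consider* (1) *under* (2) *and* (3)*.*

*(a) If $\sigma_v^2=v$, then $f$ is consistently estimable if and only if the Fisher information of $G$ is infinite, that is, $G$ has no density $g$ with $\sqrt g\in W^1$.*

*(b) If $|\mathcal F(G)(t)|\ge c(1+t^2)^{-\delta/2}$ with $\delta>1$, then $f$ is consistently estimable as soon as $\sum_v\sigma_v^{1-2\delta}=\infty$. For the Laplace law, the condition $\sum_v\sigma_v^{-3}=\infty$ is necessary and sufficient.*

*(c) For the Gamma law of shape $\delta>0$, the necessary and sufficient condition is $\sum_v\sigma_v^{-\delta}=\infty$.*

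*(d) Let $m\ge1$ and $\sigma_v=v^{1/(2m+1)}$. The normal law belongs to $\mathcal S$, with $K=m$. The law with density proportional to $x^{2m}e^{-x^2/2}$ belongs to $\mathcal S$, with $K=2m$.*

The Laplace law and the Gamma law of shape 2 both satisfy $|\mathcal F(G)(t)|=(1+t^2)^{-1}$. Yet, for $\sigma_v=v^{2/5}$, only the second allows $f$ to be recovered.

For Laplace errors and $\sigma_v=v^{1/3}$, the estimator (8) is uniformly consistent although $\sum_v\sigma_v^{-4}<\infty$. Hence the lower bound in (Chesneau 2011, Theorem 2), a negative power of $\sum_{v\le n}\sigma_v^{-2\delta}$, does not hold in general for densities supported in $[-\Omega,\Omega]$ when the scales are unbounded. Its proof perturbs a density whose support is $\mathbb R$.

By (d), both bounds on $K$ are attained, and a zero of the error density can double the number of estimable moments. Moreover, (6) cannot be replaced by the smoothness of $\sqrt g$: for $m=1$, the function $|x|e^{-x^2/4}$ is not in $W^{3/2}$.

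We do not study rates of convergence, nor scales violating (3).

## 6 Proofs

The constants $c,C>0$ never depend on $x$, $y$, the running indices or the dyadic intervals. We write $A\asymp B$ when $cA\le B\le CA$. The form of $\rho$ gives, for $0<y\le y'$,
$$\frac y{y'}\le\frac{M(x,y')}{M(x,y)}\le\Big(\frac{y'}y\Big)^{d+1},\qquad \frac{M(x',y)}{M(x,y)}\le\Big(1+\frac{|x-x'|}y\Big)^{d+2},\qquad \rho_{[y']}\star M(\cdot,y)\le CM(\cdot,y'). \tag{10}$$
Moreover $\int M(x,y)dx=1$, and $M(\cdot,y)\to g$ a.e. as $y\to0$ when $G$ has a density $g$.

For an integrable function $h$, set
$$D(h,y)=\int\frac{|h_{[y]}\star G|^2(x)}{M(x,y)}\,dx .$$
If $|a|\le C\rho$, the Cauchy–Schwarz inequality and (10) give, for any function $F$,
$$\int\frac{|a_{[y]}\star F|^2}{M(\cdot,y)}\le C\int\frac{|F|^2}{M(\cdot,y)},\qquad\text{hence}\quad D(a\star h,y)\le CD(h,y). \tag{11}$$

We call $h$ *invisible* if it is real, integrable, compactly supported and $\sum_vD(h,1/\sigma_v)<\infty$. The invisible functions form a vector space. By (11), it is stable under convolution with bounded compactly supported functions. The *order* of a nonzero compactly supported $h$ is the least $k\ge0$ such that $\int x^kh\ne0$. We set $L=\lfloor\beta/2\rfloor+1$, so that $\beta<2L\le d$.

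We will use the following two propositions.

**Proposition 1** *If there is a nonzero invisible function, then* (9) *holds.*

**Proof.** Let $h$ be such a function. Set $V_j=\{v:2^{j-1}<\sigma_v\le2^j\}$ and $\lambda_v=2^j/\sigma_v$ for $v\in V_j$. By (3), $|V_j|\sim(1-2^{-\beta})N(2^j)$, and the empirical law of $(\lambda_v)_{v\in V_j}$ converges to a law $\nu$ with a positive density on $[1,2]$. Therefore
$$\mu_j(t):=\frac1{|V_j|}\sum_{v\in V_j}|\mathcal F(h)(\lambda_vt)|^2\longrightarrow\int|\mathcal F(h)(\lambda t)|^2\nu(d\lambda),$$
uniformly on $1/2\le|t|\le2$ by equicontinuity. The limit is positive there, since $\mathcal F(h)$ is entire and nonzero. Each derivative of $\mu_j$ is bounded uniformly in $j$.

For $j$ large and $v\in V_j$, define $a_v$ by
$$\mathcal F(a_v)(t)=\mathcal F(\Psi)(t)\,\overline{\mathcal F(h)(\lambda_vt)}/\mu_j(t).$$
These transforms form a bounded set in $\mathcal C_c^\infty$, so $|a_v|\le C\rho$. We have $\Psi=|V_j|^{-1}\sum_{v\in V_j}a_v\star h_{[\lambda_v]}$. Convexity, (11) and (10) yield
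$$N(2^j)\,D(\Psi,2^{-j})\le C\sum_{v\in V_j}D(h,1/\sigma_v).$$
We sum over large $j$. The remaining terms of (9) are finite because $|\Delta_j|\le CM_j$. □

**Proposition 2** *Suppose that $G\in\mathcal S$.*

*(a) Every real, bounded, compactly supported $h$ of order at least $2L-1$ is invisible.*

*(b) For $f,\widetilde f\in\mathcal P$, $\sum_vH^2(f\star G_v,\widetilde f\star G_v)<\infty$ if and only if $f-\widetilde f$ is invisible.*

**Proof.** View $u=(u_m)$ in (6) as an $\ell^2$-valued function, so that $g=|u|^2$. Let $q=q_{x,y}$ be the Taylor polynomial of degree $L-1$, at $x$, of the part of $u$ with frequencies in $[-1/y,1/y]$. Set
$$e(x,y)^2=\int\rho_{[y]}(s)\,|u(x-s)-q_{x,y}(x-s)|^2ds .$$
For fixed $s$, the difference under the integral is obtained from $u$ by a Fourier multiplier. Its modulus is at most $|st|^L$ for $|t|\le1/y$, and equals $1$ elsewhere. Since $2L\le d$, Plancherel's theorem and (5) give
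$$\sum_v\int e(x,1/\sigma_v)^2dx\le C\int|\mathcal F(u)(t)|^2\sum_v\min(1,|t|/\sigma_v)^{2L}dt<\infty. \tag{12}$$

*On (a).* The polynomial $|q|^2$ has degree at most $2L-2$, so $h_{[y]}\star|q|^2=0$. Also $\big||u|^2-|q|^2\big|\le2|u||u-q|+|u-q|^2$ and $|h|\le C\rho$. Thus
$$|h_{[y]}\star g|\le C\min\big(e\sqrt M+e^2,\,M\big)\le Ce\sqrt M,$$
and (12) concludes.

*On (b).* Let $h=f-\widetilde f$, $k=f+\widetilde f$ and $y=1/\sigma_v$. By scale invariance,
$$H^2(f\star G_v,\widetilde f\star G_v)\asymp A(y):=\int\frac{(h_{[y]}\star g)^2}{k_{[y]}\star g}.$$
Since $k\le C\rho$, we have $D(h,y)\le CA(y)$.

Conversely, the norms of $\mathbb L^2(\rho)$ and $\mathbb L^2(k)$ are equivalent on polynomials of degree less than $L$. Applying this to each coordinate of $q$, we get at the point $x$
$$M\le2\rho_{[y]}\star|q|^2+2e^2\le Ck_{[y]}\star|q|^2+2e^2\le C(k_{[y]}\star g+e^2).$$
Where $k_{[y]}\star g\ge e^2$, it follows that $M\le Ck_{[y]}\star g$. Elsewhere the integrand of $A(y)$ is at most $k_{[y]}\star g<e^2$, because $|h|\le k$. Hence $A(y)\le CD(h,y)+\int e(x,y)^2dx$, and (12) concludes. □

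**Proof of Theorem 1.** We use Theorem 3, whose proof below does not depend on Theorems 1 and 2.

The density of $Y_v$ is $f\star G_v\le C_*m_v$. So, for $\gamma\in\mathbb L^2$,
$$\mathbb E\,\widehat\alpha_n(\gamma)=\langle T_n\gamma_n,f\rangle=\langle\gamma,f\rangle-\langle\gamma_n,f\rangle,\qquad \mathrm{Var}\,\widehat\alpha_n(\gamma)\le C_*\langle T_n\gamma_n,\gamma_n\rangle .$$
As $\|f\|_2^2\le C_*$, we obtain
$$\mathbb E\big(\widehat\alpha_n(\gamma)-\langle\gamma,f\rangle\big)^2\le C_*\big(\|\gamma_n\|_2^2+\langle T_n\gamma_n,\gamma_n\rangle\big)=C_*r_n(\gamma)\le C_*\|\gamma\|_2^2. \tag{13}$$

Let $h$ be a weak cluster point of the bounded sequence $(\gamma_n)$. The operators $T_n$ increase, so (13) and weak lower semicontinuity give $\langle T_nh,h\rangle\le\|\gamma\|_2^2$ for all $n$. Since $\mathbb 1_{[-\Omega,\Omega]}\le C\rho$, a change of scale shows that $h$ is invisible. As $r_n(\gamma)=\langle\gamma_n,\gamma\rangle$, we conclude that
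$$r_n(\gamma)\to0\quad\text{whenever $\gamma$ is orthogonal to all invisible functions in }\mathbb L^2. \tag{14}$$

If $G\notin\mathcal S$, Proposition 1 and Theorem 3 show that the only invisible function is $0$. Hence $r_n(\phi_{j,k})\to0$ for all $j,k$, and $j_n\to\infty$. For $n$ large, (13) gives
$$\mathbb E\|\widehat f-f\|_2^2\le C_*2^{-j_n}+\|f-P_{j_n}f\|_2^2 .$$
This proves Theorem 1. □

**Proof of Theorem 2.** Let $K+1$ be the smallest order of a nonzero invisible function, and let $h^*$ attain it. Proposition 2(a) shows that $h^*$ exists and that $K\le2L-2=2\lfloor\beta/2\rfloor$.

Choose $t_0\ne0$ with $\mathcal F(G)(t_0)\ne0$. By the Cauchy–Schwarz inequality, for $y$ small,
$$D(h^*,y)\ge\|h^*_{[y]}\star G\|_1^2\ge|\mathcal F(h^*)(yt_0)\,\mathcal F(G)(t_0)|^2\ge cy^{2(K+1)} .$$
Thus $\sum_v\sigma_v^{-2(K+1)}<\infty$, that is, $K\ge K_0$.

*On (a).* By the definition of $K$, the moments of an invisible function vanish up to order $K$. Conversely, let $h$ be bounded and compactly supported, with vanishing moments up to order $K$. There is $a\in\mathcal C^\infty_c$ such that $a\star h^*$ and $h$ have the same moments up to order $2L-2$. Indeed, this is a triangular linear system in the moments of $a$, whose diagonal entries are nonzero multiples of $\int x^{K+1}h^*$.

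Then $h-a\star h^*$ is invisible by Proposition 2(a), and $a\star h^*$ is invisible by (11). So $h$ is invisible. We take $h=f-\widetilde f$ and apply Proposition 2(b).

*On (b).* The first claim follows from (13) and (14) with $\gamma(x)=x^k$, $k\le K$.

For the second, we use the theorem of Kakutani (1948): if probability measures satisfy $p_v\ll p_v'$ for all $v$ and $\sum_vH^2(p_v,p'_v)<\infty$, then $\otimes_v p_v\ll\otimes_v p'_v$. Let $f,\widetilde f\in\mathcal P$ have the same moments up to order $K$, and set $\bar f=(f+\widetilde f)/2$. By (a), both $\mathbb P_f$ and $\mathbb P_{\widetilde f}$ are absolutely continuous with respect to $\mathbb P_{\bar f}$. A sequence converging in probability under $\mathbb P_{\bar f}$ therefore has the same limit under $\mathbb P_f$ and $\mathbb P_{\widetilde f}$.

*On (c).* Let $f_0$ be the uniform density. Let $h\ne0$ be a finite combination of basis functions whose moments vanish up to order $K$. For $R$ large and $\varepsilon$ small, both $f_0$ and $f_1=f_0+\varepsilon h$ belong to $\mathcal P\cap B^s_{p,r}(R)$ and are bounded below on $[-\Omega,\Omega]$. By (a) and Kakutani's theorem, $\mathbb P_{f_0}$ and $\mathbb P_{f_1}$ are equivalent. So no sequence of estimators is consistent at both $f_0$ and $f_1$, even along a subsequence. This proves Theorem 2. □

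**Proof of Theorem 3.** If $G\in\mathcal S$, then (9) follows from Propositions 2(a) and 1. We now assume (9) and construct the functions in (6).

Set $\rho_j=\rho_{[2^{-j}]}$ and $b_j=|\Delta_j|/\sqrt{M_j}$, so that $\sum_jN(2^j)\|b_j\|_2^2<\infty$. Since $\|\Delta_j\|_1\le\|b_j\|_2$ and $\sum_j1/N(2^j)<\infty$, the law $G$ has the density $g=\sum_j\Delta_j$, with convergence in $\mathbb L^1$.

*Step 1: local approximation by polynomials.* Set
$$a_j=\sum_{l<j}2^{-(j-l)(d-1)/2}(\rho_l\star b_l^2)^{1/2}+\sum_{l\ge j}(\rho_j\star b_l^2)^{1/2}.$$
By (4) and $d-1>\beta$, there is $\kappa>0$ such that
$$N(2^j)^{1/2}\|a_j\|_2\le C\sum_l2^{-\kappa|j-l|}N(2^l)^{1/2}\|b_l\|_2 .$$
Young's inequality yields
$$\sum_jN(2^j)\|a_j\|_2^2<\infty. \tag{15}$$
We claim that, for any $j$ and $x$, there is a polynomial $P$ of degree less than $d$ such that
$$\int\rho_j(x-t)\,|g(t)-P(t)|\,dt\le Ca_j(x)\sqrt{M_j(x)}. \tag{16}$$

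Take $P=\sum_{l<j}P^l$, where $P^l$ is the Taylor polynomial of $\Delta_l$ of degree $d-1$ at $x$. For $l\ge j$, the Cauchy–Schwarz inequality and (10) give $\rho_j\star|\Delta_l|\le C(\rho_j\star b_l^2)^{1/2}M_j^{1/2}$.

For $l<j$, let $B=(\rho_l\star|\Delta_l|)(x)$. Since $\Delta_l=\Phi_{[2^{-l-1}]}\star\Delta_l$, we have $|\Delta_l^{(k)}(t)|\le C2^{lk}B$ for $k\le d$ and $|t-x|\le2^{-l}$. Hence, for all $t$,
$$|\Delta_l(t)-P^l(t)|\le CB(2^l|t-x|)^d+|\Delta_l(t)|\,\mathbb 1_{\{|t-x|>2^{-l}\}} .$$
For $|s|>2^{-l}$ we have $\rho_j(s)\le C2^{-(j-l)(d+1)}\rho_l(s)$. So the integral of the last display against $\rho_j(x-t)$ is at most $C2^{-(j-l)d}B$. Finally, by (10),
$$B\le C(\rho_l\star b_l^2)^{1/2}M_l^{1/2}\le C2^{(j-l)(d+1)/2}(\rho_l\star b_l^2)^{1/2}M_j^{1/2}$$
at the point $x$. Summing over $l$ proves (16).

*Step 2: good and bad intervals.* We consider dyadic intervals $I$ of length at most $1$. Let $M_I=M(x_I,|I|)$, where $x_I$ is the centre of $I$. By (10), $M(x,|I|)\asymp M_I$ on $I$, and $M_I$ changes by a bounded factor from an interval to its parent. If $5I$ is the closed concentric interval of length $5|I|$, then
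$$\int_{5I}g\le C|I|M_I,\qquad \int_{5I}M(x,y)\,dx\le C|I|M_I\quad\text{for }y\le2|I|. \tag{17}$$

Call $I$ *good* if $|I|=2^{-j}<1$ and $a_j(x)\le\varepsilon\sqrt{M_j(x)}$ for some $x\in I$. Call it *bad* otherwise. By (15),
$$\sum_{I\text{ bad}}N(1/|I|)\,|I|\,M_I<\infty. \tag{18}$$
If the constant $\varepsilon$ is small enough, then
$$|\{t\in I:g(t)\ge cM_I\}|\ge|I|/2\qquad\text{for every good }I. \tag{19}$$
Indeed, (16) gives $(\rho_j\star|P|)(x)\ge M_j(x)/2$. By the Remez inequality and the equivalence of norms on polynomials of degree less than $d$, we have $|P|\ge2cM_I$ on three quarters of $I$, with $c$ independent of $\varepsilon$. By (16) and Markov's inequality, $|g-P|\le cM_I$ on three quarters of $I$ when $\varepsilon$ is small.

*Step 3: filling in the bad intervals.* Fix $j\ge0$. Let $\mathcal B_j$ be the family of intervals which are maximal among the bad intervals of length at most $2^{-j-1}$. Define $g_j=M_J$ on each $J\in\mathcal B_j$, and $g_j=g$ elsewhere.

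Call $I$ *admissible* if $|I|\le2^{-j-1}$ and $I$ is not strictly contained in a member of $\mathcal B_j$. An admissible interval is either good or in $\mathcal B_j$. We claim that, with $C$ independent of $j$,
$$\int_I|\ln(g_j/M_I)|\le C|I|\qquad\text{for every admissible }I. \tag{20}$$

If $I\in\mathcal B_j$, then $g_j=M_I$ on $I$. Let $I$ be good. For $\lambda$ large, consider the maximal admissible $I'\subset I$ such that $M_{I'}/M_I\notin[1/\lambda,\lambda]$.

- If $M_{I'}<M_I/\lambda$, then by (17) the set $\{g\ge cM_I\}$ covers at most a fraction $C/\lambda$ of $I'$. By (19), these intervals have total length at most $(1/2+C/\lambda)|I|$.
- If $M_{I'}>\lambda M_I$, the parent $I''\subset I$ of $I'$ is good, so (19) gives $\int_{I''}g\ge c\lambda M_I|I''|$. Keeping the maximal parents and applying (17) to $I$, we see that these intervals have total length at most $C|I|/\lambda$.

Fix $\lambda$ so that the $I'$ cover at most three quarters of $I$. By maximality, $|\ln(M_{I'}/M_I)|\le C$.

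Outside the $I'$, we have $|\ln(g_j/M_I)|\le C$ a.e. This is immediate on the members of $\mathcal B_j$. At any other point, all the dyadic subintervals containing it are admissible, and we use $M(\cdot,y)\to g$.

Iterating inside each $I'$, we find $|\ln(g_j/M_I)|\le Ck$ outside a set of measure $(3/4)^k|I|$. This proves (20).

*Step 4: a partition of unity.* Let $E_l$ be the union of the $5J$ over the bad $J$ of length $2^{-l}$. By mollification, choose a real smooth $\vartheta_l$ which is supported in $E_l$, equals $\pi/2$ on each corresponding $3J$, and satisfies $|\vartheta_l^{(k)}|\le C_k2^{lk}$. Note that $\vartheta_0\equiv\pi/2$. For $z=x+iy$ with $y>0$, set
$$\Theta_l(z)=\omega(2^ly)\sum_{k=0}^d\vartheta_l^{(k)}(x)\frac{(iy)^k}{k!},\qquad \chi_j(z)=\sin\Theta_j(z)\prod_{l>j}\cos\Theta_l(z).$$
We have $\Theta_l=0$ for $2^ly\ge2$, so the product is finite. With $\bar\partial=(\partial_x+i\partial_y)/2$, for $2^ly\le2$,
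$$|\mathrm{Im}\,\Theta_l|\le C2^ly,\qquad |\bar\partial\Theta_l|\le C2^l(2^ly)^d\,\mathbb 1_{E_l}(x).$$

The vector $\chi=(\chi_j)_j$ is produced by the recursion $\chi^{(l)}=(\chi^{(l-1)}\cos\Theta_l,\ \sin\Theta_l)$. We have $|\cos\Theta_l|^2+|\sin\Theta_l|^2=\cosh(2\,\mathrm{Im}\,\Theta_l)$, and the product of these numbers over $l$ is bounded. Hence $\chi$ and each $\partial\chi/\partial\Theta_l$ are bounded in $\ell^2$. By the chain rule and the Cauchy–Schwarz inequality,
$$|\chi|\le C,\qquad |\bar\partial\chi|^2\le C\sum_{l:\,2^ly\le2}4^l(2^ly)^{2d-1}\,\mathbb 1_{E_l}(x).$$

Let $d\mu=yN(1/y)\,dx\,dy$ on $\mathbb R\times(0,2]$, and write $M(z)=M(x,y)$. By (4), $N(1/y)\le C(2^ly)^{-\beta-1}N(2^l)$ for $2^ly\le2$. Integrating first in $x$ with (17), then in $y$, and using (18), we obtain
$$\int M\,|\bar\partial\chi|^2d\mu\le C\sum_{J\text{ bad}}N(1/|J|)\,|J|\,M_J<\infty. \tag{21}$$

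*Step 5: outer functions.* By (20) and (10), $\int|\ln g_j(t)|(1+t^2)^{-1}dt<\infty$. So the outer function
$$O_j(z)=\exp\Big(\frac1{2\pi i}\int\Big(\frac1{t-z}-\frac t{1+t^2}\Big)\ln g_j(t)\,dt\Big)$$
is holomorphic and has no zeros for $y>0$. We have $\ln|O_j(z)|^2=(\Pi_y\star\ln g_j)(x)$, where $\Pi_y$ is the Poisson kernel. Moreover, $O_j$ has vertical limits a.e., with $|O_j(x)|^2=g_j(x)$ (Garnett 1981, Chapters II and III). We claim that, uniformly in $j$,
$$|O_j(z)|^2\asymp M(z)\quad\text{on the support of }\chi_j. \tag{22}$$

By continuity, we may assume $\chi_j(z)\ne0$. Then $y<2^{1-j}$. Furthermore, every $J\in\mathcal B_j$ satisfies $|J|\le y+\mathrm{dist}(x,J)$. Otherwise $y<|J|$ and $x\in3J$, so that $\Theta_l(z)=\pi/2$ for the index $l>j$ with $|J|=2^{-l}$.

Let $\eta$ be the power of $2$ in $(y/8,y/4]$. Partition $\mathbb R$ into the admissible intervals of length $\eta$ and the members of $\mathcal B_j$ longer than $\eta$. Each piece $I$ is admissible and satisfies $y/8\le|I|\le y+\mathrm{dist}(x,I)$.

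Thus $\Pi_y(x-\cdot)$ is comparable to a constant on $I$. By (10), $|\ln(M_I/M(z))|\le C\ln(2+|t-x|/y)$ for $t\in I$. Applying (20) on each piece,
$$\int\Pi_y(x-t)\Big|\ln\frac{g_j(t)}{M(z)}\Big|dt\le C\int\Pi_y(x-t)\ln\Big(2+\frac{|t-x|}y\Big)dt\le C,$$
which is (22).

*Step 6: the squares.* Extend $g$ to the upper half-plane by
$$\Gamma(z)=\frac1{2\pi}\int\mathcal F(g)(t)\,e^{itz}\,\omega(yt)\,dt .$$
This is the convolution of $g$ with the dilate at scale $y$ of a Schwartz function of integral $1$. So $|\Gamma|\le CM$, and $\Gamma(\cdot+iy)\to g$ a.e. as $y\to0$.

We have $\bar\partial\Gamma=y^{-1}\zeta_{[y]}\star g$, where $\mathcal F(\zeta)(t)=\frac i2te^{-t}\omega'(t)$. For $2^{-j-1}<y\le2^{-j}$, the spectrum of $\zeta_{[y]}$ lies in $\{2^j\le|t|\le2^{j+2}\}$, so $g$ may be replaced here by $\Delta_j+\Delta_{j+1}+\Delta_{j+2}$. For $1<y\le2$, we simply have $|\bar\partial\Gamma|\le CM$. By (10), (11) and (4),
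$$\int\frac{|\bar\partial\Gamma|^2}M\,d\mu\le C+C\sum_jN(2^j)\|b_j\|_2^2<\infty. \tag{23}$$

Define
$$U_j=\chi_jO_j,\qquad \widetilde U_j=\chi_j\Gamma/O_j .$$
These functions vanish for $y\ge2$ and are bounded by $C|\chi_j|\sqrt M$. Since $O_j$ is holomorphic, (21), (22) and (23) give
$$\sum_j\int\big(|\bar\partial U_j|^2+|\bar\partial\widetilde U_j|^2\big)\,d\mu\le C\int\Big(M|\bar\partial\chi|^2+\frac{|\bar\partial\Gamma|^2}M\Big)d\mu<\infty. \tag{24}$$

We now identify their boundary values. By (17) and (18), $\sum_l\int_{E_l}g<\infty$. So almost every $x$ with $g(x)>0$ lies in finitely many $E_l$. For such $x$,
$$\chi_j(x+iy)\to\chi_j(x):=\sin\vartheta_j(x)\prod_{l>j}\cos\vartheta_l(x),\qquad \sum_j\chi_j(x)^2=1-\prod_{l\ge0}\cos^2\vartheta_l(x)=1 .$$
If $\chi_j(x)\ne0$, then $x$ lies in no member of $\mathcal B_j$, so $|O_j(x)|^2=g(x)$. Setting $u_j=\chi_jO_j$ on $\{g>0\}$ and $u_j=0$ elsewhere, we get
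$$\sum_j|u_j|^2=g\quad\text{a.e.}$$
Moreover, $U_j(\cdot+iy)\to u_j$ and $\widetilde U_j(\cdot+iy)\to\overline{u_j}$ a.e.; on $\{g=0\}$ this follows from $M\to0$. Both families are bounded in $\mathbb L^2(\mathbb R)$, so they also converge weakly.

It remains to check the smoothness of the $u_j$. Taking Fourier transforms in $x$, we have $\partial_y(e^{yt}\mathcal F(U_j))=-2ie^{yt}\mathcal F(\bar\partial U_j)$. Hence, for $0<y_0<2$,
$$e^{y_0t}\mathcal F(U_j)(t,y_0)=2i\int_{y_0}^2e^{yt}\,\mathcal F(\bar\partial U_j)(t,y)\,dy .$$
For $t\le-1$, (4) gives
$$N(|t|)\int_0^2\frac{e^{2yt}}{yN(1/y)}\,dy\le C\int_0^\infty e^{-2s}(s^{\beta/2}+s^{\beta+1})\frac{ds}s\le C .$$
We apply the Cauchy–Schwarz inequality in $y$ and Plancherel's theorem, then let $y_0\to0$ using weak lower semicontinuity. This yields
$$\int_{-\infty}^{-1}N(|t|)\,|\mathcal F(u_j)(t)|^2dt\le C\int|\bar\partial U_j|^2d\mu .$$
The same argument for $\widetilde U_j$ controls the frequencies $t\le-1$ of $\overline{u_j}$, that is, the frequencies $t\ge1$ of $u_j$. The frequencies $|t|\le1$ contribute at most $2\pi N(1)$ in total.

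By (24), $\sum_j\int N(|t|)|\mathcal F(u_j)(t)|^2dt<\infty$. The real and imaginary parts of the $u_j$ satisfy (6). This proves Theorem 3. □

**Proof of Corollary 1.** By Theorems 1 and 2, $f$ is consistently estimable if and only if $G\notin\mathcal S$. When $G\in\mathcal S$, we write $u=(u_m)$ as in (6).

*On (a).* Here $N(t)\asymp1+t^2$. If (6) holds, then $\sqrt g=|u|\in W^1$, because $\big||u|'\big|\le|u'|$. Conversely, take the single function $\sqrt g$ in (6).

*On (b).* Suppose that $\sum_v\sigma_v^{1-2\delta}=\infty$ and $G\in\mathcal S$. Then $\beta\ge2\delta-1>1$, so $F=|\mathcal F(u)|$ is integrable. We have $|\mathcal F(g)|\le F\star F$ and $N(|t|)\le C\big(N(|s|)+N(|t-s|)\big)$. Young's inequality gives $\int N(|t|)|\mathcal F(g)(t)|^2dt<\infty$. Hence $\int_1^\infty N(t)t^{-2\delta}dt<\infty$, a contradiction.

For the Laplace law, $\delta=2$ and $|\mathcal F(\sqrt g)(t)|^2\asymp(1+|t|)^{-4}$. So $\sum_v\sigma_v^{-3}<\infty$ implies $G\in\mathcal S$.

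*On (c).* We have $|\mathcal F(\sqrt g)(t)|^2\asymp(1+|t|)^{-\delta-1}$, so $\sum_v\sigma_v^{-\delta}<\infty$ implies $G\in\mathcal S$.

Conversely, suppose (6). Then $u=0$ a.e. on $(-\infty,0)$. On $(0,y)$, the function $u$ therefore equals its backward difference of order $L$ and step $y$. By Plancherel's theorem,
$$G([0,y])\le C\int|\mathcal F(u)(t)|^2\min(1,y|t|)^{2L}dt .$$
Since $G([0,y])\asymp y^\delta$ for $y$ small, (5) yields $\sum_v\sigma_v^{-\delta}<\infty$.

*On (d).* Both densities are squares of Schwartz functions, so both laws are in $\mathcal S$. Here $\beta=2m+1$, $K_0=m$ and $K\le2m$.

For the normal law, take $h=a^{(m+1)}$ with $a\in\mathcal C_c^\infty$ and $\int a\neq0$. This function has order $m+1$, and $h_{[y]}\star g=y^{m+1}a_{[y]}\star g^{(m+1)}$. The Cauchy–Schwarz inequality gives
$$D(h,y)\le Cy^{2m+2}\int\frac{(g^{(m+1)})^2}{g}\le Cy^{2m+2}.$$
So $h$ is invisible and $K=m$.

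For the second law, let $h$ have order at most $2m$. As $y\to0$, the function $y^{-2m}(h_{[y]}\star g)(ys)$ converges, uniformly on $|s|\le1$, to a nonzero multiple of the nonzero polynomial $\int h(t)(s-t)^{2m}dt$. On the same range, $M(ys,y)\le Cy^{2m}$. Hence $D(h,y)\ge cy^{2m+1}$ for $y$ small. As $\sum_v\sigma_v^{-2m-1}=\infty$, the function $h$ is not invisible, and $K=2m$. □
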